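# CONE-CONVEX PROGRAMMING: GENERIC STABILITY AND THE RADON-NIKODÝM PROPERTY

Claude

*Autonomous unpublished manuscript*

We show that a closed convex set in a Banach space with the Radon-Nikodým property has a closed image under every continuous linear map into $R^m$ outside a σ-porous set. Farkas' lemma with $m\ge2$ equations holds generically for every closed convex cone in a Banach space if and only if the space has this property. Applications, for spaces with the property, include a generic stability theorem for cone-convex programs with finite dimensional range and, in infinite dimensions, the existence of proximinal subspaces of every finite codimension.

## 1. INTRODUCTION

Let $X$ be a real Banach space. We study the family of convex programs

$$(P_\varepsilon)\qquad \mu(\varepsilon)=\inf\{p(x)+cx:\ g(x)+Lx-\varepsilon\in-S,\ x\in\Omega\},\qquad\varepsilon\in R^m, \tag{1}$$

and the linear system

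$$Lx=b,\qquad x\in K. \tag{2}$$

Here $\Omega\subset X$ is nonempty, closed and convex; $S\subset R^m$ and $K\subset X$ are closed convex cones; $p:\Omega\to R$ is continuous and convex; and $g:\Omega\to R^m$ is continuous and $S$-convex. The functional $c$ and the operator $L:X\to R^m$ are linear and continuous.

Moment problems have this form when $x$ is a distribution in $\ell_1$ and $Lx$ lists finitely many of its moments. So do problems in which $x$ is a trace class operator and $Lx$ lists finitely many measurements. These spaces are not reflexive, and a bounded sequence of approximate solutions need not lead to a solution. For instance, let $K$ be the nonnegative cone of $\ell_1$ and $Lx=(\sum x_k,\sum x_k/k)$. For $b=(1,0)$ the system (2) is inconsistent, yet the unit vectors solve it to any accuracy.

Borwein and Wolkowicz (1981) treat programs with infinite dimensional domain and finite dimensional range. They obtain multipliers and a sensitivity estimate without a constraint qualification, allowing the infimum to be unattained. Their paper closes with the condition on which the classical Farkas lemma depends: a linear image of a cone must be closed. In finite dimensions this condition is analysed in Pataki (2007) and Liu and Pataki (2018). Borwein and Moors (2009, 2010) proved that it then fails only for a σ-porous set of maps, and Dinh and Pham (2020) extended this to closed convex sets. Schurr et al. (2007) showed that a generic finite dimensional conic program has no duality gap for any right hand side.

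In general Banach spaces no such result holds. Answering a question of Singer, Read (2018) renormed $c_0$ so that no subspace of codimension two is proximinal. Thus no linear map onto $R^2$ sends its unit ball to a closed set. Rmoutil (2017) deduced that the norm attaining functionals of this space contain no two dimensional subspace, which answered a question of Godefroy. Kadets et al. (2020) found norms with the latter property on every separable space containing $c_0$, and asked whether every nonreflexive separable space has one.

On the positive side, if $X$ has the Radon-Nikodým property (RNP), then a generic functional attains its infimum on a given closed bounded convex set; see Phelps (1974), Bourgain (1977) and Stegall (1978). A closed image in $R^m$ requires uncountably many functionals to do so at once. The parametric variational principles of Georgiev (2005) and Deville and Procházka (2009) do not provide this, since their perturbations vary with the parameter.

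We first prove a variational principle in which one linear perturbation serves a whole σ-compact family of problems (Theorem 2 and Corollary 1). From it we obtain the theorems of Borwein-Moors and Dinh-Pham in every space with the RNP (Theorem 3). It follows that the questions of Singer and Godefroy have positive answers in all infinite dimensional spaces with the RNP. The question of Kadets et al. therefore has a negative answer, $\ell_1$ being a counterexample.

We then return to (1) and (2). If $X$ has the RNP, then for generic $(c,L)$ every program $(P_\varepsilon)$ with finite value has a solution and no duality gap (Theorem 4). Finally, the generic validity of Farkas' lemma characterizes the RNP (Theorem 6).

## 2. PRELIMINARIES

We write $B_X$ for the closed unit ball of $X$, $|\cdot|$ for the Euclidean norm, $\lambda y$ for the inner product in $R^m$, and $\mathcal L$ for the Banach space of continuous linear maps from $X$ to $R^m$. The adjoint of $L$ is $L^*$. The cone of continuous linear functionals nonnegative on $K$ is $K^+$. The map $g$ is *$S$-convex* if $\{(x,y):x\in\Omega,\ y-g(x)\in S\}$ is convex.

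A *slice* of a bounded set $C$ is a nonempty set $\{x\in C:f(x)<a\}$ with $f\in X^*$. The space $X$ has the *RNP* if every nonempty bounded subset has slices of arbitrarily small diameter. We use the following facts; see Bourgin (1983).

- Reflexive spaces and separable dual spaces have the RNP.
- The RNP does not depend on the choice of an equivalent norm, and $X\times R^k$ has it if and only if $X$ does.
- A space without the RNP contains a nonempty separable closed bounded convex set whose slices all have diameter greater than some $\delta>0$.

**Definition 1:** (i) A subset $N$ of a Banach space is *porous* if for each $w\in N$ there is $\kappa>0$ such that, for all small $t>0$, some open ball of radius $\kappa t$ with centre within $t$ of $w$ misses $N$. A countable union of porous sets is *σ-porous*. Such a set is meagre. A statement holds *generically* if it holds outside a meagre set.

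(ii) A set $Z\subset X^*$ is *thin* if there is $\kappa\in(0,1]$ such that, for every nonempty compact $Q\subset X^*$ and every $t>0$, some $h\in X^*$ satisfies

$$\|h\|\le t,\qquad \operatorname{dist}(Q+h,Z)\ge\kappa t. \tag{3}$$

Subsets of thin sets are thin, and so are finite unions. Indeed, let $Z_1,Z_2$ have constants $\kappa_1,\kappa_2$. Choose $h_1$ for $Z_1$, $Q$ and $t/2$. Then choose $h_2$ for $Z_2$, $Q+h_1$ and $\kappa_1t/4$. The sum $h_1+h_2$ satisfies (3) for $Z_1\cup Z_2$ with $\kappa=\kappa_1\kappa_2/4$.

We start from the variational principle of Stegall (1978).

**THEOREM 1:** *Let $X$ have the RNP, let $D\subset X$ be nonempty, closed, bounded and convex, and let $\phi:D\to R$ be lower semicontinuous and bounded below. Then there are $h\in X^*$ of arbitrarily small norm such that $\phi-h$ attains its minimum on $D$ and*

$$\operatorname{diam}\{x\in D:(\phi-h)(x)<\min_D(\phi-h)+\eta\}\to0\quad\text{as }\eta\downarrow0. \tag{4}$$

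□

Two lemmas are needed to pass from one problem to a family. They owe two ideas to Ghoussoub and Maurey (1986): to exhaust a set by transfinitely many small slices, and to confine the failure of compactness to convex pieces.

**LEMMA 1:** *Let $X$ and $D$ be as in Theorem 1 and let $\delta>0$. There are an ordinal $\gamma$ and a nondecreasing family $(\phi_\alpha)_{\alpha\le\gamma}$ of convex 1-Lipschitz functions on $X$ such that:*

*i) $\phi_0=0$ and $\inf_D\phi_\gamma>0$;*

*ii) $\phi_\alpha=\sup_{\beta<\alpha}\phi_\beta$ for each limit ordinal $\alpha\le\gamma$;*

*iii) for $\alpha<\gamma$, the closure $D_\alpha$ of $\{x\in D:\phi_{\alpha+1}(x)>\phi_\alpha(x)\}$ is nonempty and convex, and has diameter at most $\delta$.*

PROOF: Begin with $\phi_0=0$ and stop as soon as $\inf_D\phi_\alpha>0$. If $\inf_D\phi_\alpha=0$, apply Theorem 1 to $\phi_\alpha$ with $\|h\|\le1$, and choose $\eta\in(0,1]$ so that the diameter in (4) is at most $\delta$. Put

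$$\ell=h+\min_D(\phi_\alpha-h)+\eta,\qquad\phi_{\alpha+1}=\max(\phi_\alpha,\ell).$$

Then (iii) holds. Since $\ell\le\phi_\alpha+1$ on $D$, we have $\inf_D\ell\le1$, and so $\ell\le1+\operatorname{diam}D$ on $D$. The suprema in (ii), which we take as definitions, are therefore finite, convex and 1-Lipschitz. The functions $\phi_\alpha$ are pairwise distinct, so the construction stops at some ordinal. □

**LEMMA 2:** *Let $D\subset B_X$ be nonempty and convex, let $\rho>0$, and let $(E_\beta)$ be a nested family of nonempty convex subsets of $D$. Suppose that each $x\in D$ satisfies $\operatorname{dist}(x,E_\beta)>\rho$ for some $\beta$. Then the set*

$$Z=\{f\in X^*:\ \inf_{E_\beta}f=\inf_Df\ \text{ for all }\beta\}$$

*is thin.*

PROOF: Let $Q$ be compact and $t>0$. Since $D$ is bounded, there is a finite set $F\subset D$ with

$$\min_Fq\le\inf_Dq+\rho t/2\qquad\text{for all }q\in Q.$$

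The nested open sets $\{x:\operatorname{dist}(x,E_\beta)>\rho\}$ cover the compact set $\operatorname{conv}F$. Hence one member $E$ of the family is at distance at least $\rho$ from $\operatorname{conv}F$. By the Hahn-Banach theorem there is $h$ with $\|h\|=t$ and $\inf_Eh\ge\max_Fh+\rho t$. For every $q\in Q$,

$$\begin{aligned}\inf_E(q+h)&\ge\inf_Dq+\max_Fh+\rho t\\&\ge\min_Fq+\max_Fh+\rho t/2\\&\ge\inf_D(q+h)+\rho t/2.\end{aligned}$$

The function $f\mapsto\inf_Ef-\inf_Df$ is 2-Lipschitz and vanishes on $Z$. Thus (3) holds with $\kappa=\rho/4$. □

Now fix a nonempty closed bounded convex set $C\subset X$. A *datum* is an element $d=(f,L,b)$ of $\mathcal D=X^*\times\mathcal L\times R^m$. We put $\|d\|=\|f\|+\|L\|+|b|$ and $\pi d=f$. The *residual* of $d$ is

$$r_d(x)=f(x)-\inf_Cf+|Lx-b|. \tag{5}$$

It is convex, $\|d\|$-Lipschitz, and nonnegative on $C$. We call $d$ *defective* if $\inf_Cr_d=0$ and this infimum is not attained.

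**THEOREM 2:** *Let $X$ have the RNP and let $C\subset X$ be nonempty, closed, bounded and convex. The defective data form a countable union of sets $Z_j$ with the following property. For each $j$, every compact subset of $\mathcal D$ has an open neighbourhood $O$ such that $\pi(Z_j\cap O)$ is thin.*

PROOF: After multiplying the norm of $X$ by a constant, we may assume $C\subset B_X$. Then

$$|r_d-r_{d'}|\le2\|d-d'\|\quad\text{on }C. \tag{6}$$

For each nonempty closed convex $D\subset C$ and each integer $k\ge1$, fix once and for all a family as in Lemma 1 with $\delta=1/k$.

Let $d$ be defective. We search for a zero of $r_d$, starting from $C^0=C$. At step $k$ we have a closed convex set $D=C^{k-1}$ with $\inf_Dr_d=0$. Using the family fixed for $D$ and $k$, put

$$v_\alpha(d)=\inf_D(r_d+\phi_\alpha). \tag{7}$$

These numbers are nonnegative, $v_0(d)=0$ and $v_\gamma(d)>0$. Let $\alpha_k$ be the first ordinal at which (7) is positive, and let $s_k$ be its value there.

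If $\alpha_k$ is a limit ordinal, the search stops. Otherwise $\alpha_k=\beta+1$, and there are $x_i\in D$ with $r_d(x_i)+\phi_\beta(x_i)\to0$. Since $r_d+\phi_{\beta+1}\ge s_k$ on $D$, these points eventually lie in $D_\beta$. Hence $\inf_{D_\beta}r_d=0$, and we continue with $C^k=D_\beta$.

If the search never stopped, the nested closed sets $C^k$ would shrink to a point of $C$, and $r_d$ would vanish there by continuity. So the search stops, and $d$ belongs to one of the sets

$$Z_{k,n}=\{d\text{ defective}:\ \text{the search stops at step }k,\ \ \|d\|\le n,\ \ s_1,\dots,s_k\ge1/n\}.$$

These are the sets $Z_j$. A compact set is covered by finitely many open balls of radius $1/(16n)$. It therefore suffices to show that $\pi U$ is thin for every nonempty $U\subset Z_{k,n}$ of diameter at most $1/(8n)$.

All data in $U$ produce the same ordinals $\alpha_1,\dots,\alpha_k$. For suppose that $d,d'\in U$ first differ at step $l$, with $\alpha_l<\alpha_l'$. At that step they use the same set and the same family. Then $v_{\alpha_l}(d)\ge1/n$ and $v_{\alpha_l}(d')=0$, contrary to (6).

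Let $D=C^{k-1}$ and $\alpha=\alpha_k$ be the common set and limit ordinal at the last step. Fix $d_0\in U$ and define the nested convex sets

$$E_\beta=\{x\in D:\ r_{d_0}(x)+\phi_\beta(x)\le1/(2n)\},\qquad\beta<\alpha.$$

Let $d=(f,L,b)\in U$ and $\beta<\alpha$. Since $v_\beta(d)=0$, there are $x_i\in D$ with $r_d(x_i)+\phi_\beta(x_i)\to0$. By (6) we have $r_{d_0}\le r_d+1/(4n)$ on $D$, so eventually $x_i\in E_\beta$. By (5), $f(x_i)\to\inf_Cf$. Thus $E_\beta$ is nonempty and

$$\inf_{E_\beta}f=\inf_Df\qquad\text{for all }f\in\pi U,\ \beta<\alpha. \tag{8}$$

On the other hand, each $x\in D$ satisfies $r_{d_0}(x)+\phi_\alpha(x)\ge1/n$. By Lemma 1(ii) there is $\beta<\alpha$ with $r_{d_0}(x)+\phi_\beta(x)>3/(4n)$. The function $r_{d_0}+\phi_\beta$ is $(n+1)$-Lipschitz, so

$$\operatorname{dist}(x,E_\beta)>\frac1{4n(n+1)}. \tag{9}$$

By (8), (9) and Lemma 2, $\pi U$ is thin. □

**COROLLARY 1:** *Let $X$ and $C$ be as in Theorem 2 and let $P\subset\mathcal D$ be σ-compact. For all $c\in X^*$ outside a σ-porous set, no datum $(f+c,L,b)$ with $(f,L,b)\in P$ is defective.*

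*In particular, let $W\subset X^*$ be σ-compact. For all $c$ outside a σ-porous set, every functional in $c+W$ attains its infimum on $C$.*

PROOF: We may assume that $P$ is compact. Write $P+c$ for $P+(c,0,0)$. We show that $N=\{c:(P+c)\cap Z_j\ne\emptyset\}$ is porous for each $j$.

Let $c_0\in N$ and $Q=P+c_0$. Take a neighbourhood $O$ of $Q$ from Theorem 2, and let $\kappa$ be the constant of $\pi(Z_j\cap O)$. For small $t$, $O$ contains all points within $2t$ of $Q$. Choose $h$ as in (3) for $\pi Q$. If $\|c-c_0-h\|<\kappa t$, then $P+c\subset O$ and $\pi(P+c)$ misses $\pi(Z_j\cap O)$. Hence $c\notin N$.

For the last statement take $P=W\times\{0\}\times\{0\}$. □

**Remark 1.** The conclusion (4) cannot be obtained simultaneously, even when $X$ is a Hilbert space and $W$ is finite dimensional. Let $X=R^5\times\ell_2$ and $W=R^5\times\{0\}$. Let $(\tau_k)$ be dense in the unit sphere of $R^5$, let $(e_k)$ be the unit vectors of $\ell_2$, and put $M=\{(\tau_k,e_k):k\ge1\}$.

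Take any $c=(y,a)$. For $\theta>0$, the caps $\{u:|u|=1,\ |u-\tau_k|^2\le2|a_k|/\theta\}$ have total area $O(\|a\|^2/\theta^2)$. For large $\theta$ some unit vector $u$ therefore lies in none of them. The functional $(-\theta u,a)\in c+W$ takes the values

$$-\theta+\tfrac\theta2|u-\tau_k|^2+a_k>-\theta$$

on $M$, and its infimum there is $-\theta$. So on the closed convex hull of $M$ it has a minimizing sequence with no convergent subsequence. Since $M$ is closed and bounded, the example also shows that convexity is needed in Corollary 1.

## 3. A CLOSED IMAGE THEOREM FOR AFFINE CONSTRAINTS

Theorem 2 concerns bounded sets. The next lemma reduces the general case to that one and does not use the RNP. We call $L$ *proper on $C$* if every sequence in $C$ with bounded image is bounded.

**LEMMA 3:** *Let $C$ be a nonempty closed convex set in a Banach space $X$. For all $L\in\mathcal L$ outside a σ-porous set, either $L(C)=R^m$ or $L$ is proper on $C$.*

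PROOF: We may assume $0\in C$. Let $C_\infty=\{u:tu\in C\text{ for all }t\ge0\}$ and $V=C_\infty-C_\infty$. For $n\ge1$ and $0\le j\le m$, let $N_{n,j}$ consist of those $L$ which are not proper on $C$, for which $L(C)$ does not contain $\{y:|y|\le n\}$, and for which $\dim L(V)=j$. It suffices to show that $N_{n,j}$ is porous.

Let $L\in N_{n,j}$. Choose nonzero $x_k\in C$ with $\|x_k\|\to\infty$ and $(Lx_k)$ bounded, and put $u_k=x_k/\|x_k\|$. Then $Lu_k\to0$, and for each $\theta>0$ we eventually have $\theta u_k\in C$.

Suppose first that $(u_k)$ has a norm cluster point $u$. Then $u\in C_\infty$, $\|u\|=1$ and $Lu=0$. Choose $v_1,\dots,v_j\in C_\infty$ whose images form a basis of $L(V)$. If $j<m$, let $y$ be a unit vector outside $L(V)$. If $j=m$, let $y$ be the unit vector in the direction of $-\sum Lv_i$. The vectors

$$y,\ Lv_1,\dots,Lv_j \tag{10}$$

are linearly independent when $j<m$, and generate $R^m$ as a convex cone when $j=m$. Both properties survive small perturbations.

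Take $u^*\in X^*$ with $\|u^*\|=u^*(u)=1$ and put $L_t=L+t\,u^*(\cdot)y$. If $\|L'-L_t\|<\kappa t$, with $\kappa$ and $t$ small, the vectors $L'u/t,L'v_1,\dots,L'v_j$ are close to those in (10). Hence either $\dim L'(V)>j$ or $L'(C)=R^m$. In both cases $L'\notin N_{n,j}$.

Suppose next that $(u_k)$ has no norm cluster point. Then it is not totally bounded, so there is $\eta>0$ with $\limsup_k\operatorname{dist}(u_k,E)>\eta$ for every finite dimensional subspace $E$. Arbitrarily far out in the sequence we can therefore choose terms $w_1,\dots,w_{2m}$, each at distance more than $\eta$ from the span of its predecessors. They have biorthogonal functionals $w_i^*\in X^*$ with norms bounded by a number $M$ depending only on $\eta$ and $m$.

Given $t>0$, put $s=t/(4mM)$ and $\theta=2n\sqrt m/s$. Choose the $w_i$ so far out that $|Lw_i|\le s$ and $\theta w_i\in C$. Let $y_1,\dots,y_{2m}$ be the coordinate vectors of $R^m$ and their negatives, and put

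$$L_t=L+\sum_{i=1}^{2m}w_i^*(\cdot)(sy_i-Lw_i).$$

Then $\|L_t-L\|\le t$ and $L_tw_i=sy_i$. Suppose $\|L'-L_t\|<s/(2\sqrt m)$; this radius is a fixed multiple of $t$. For every unit vector $\lambda$ we get $\max_i\lambda L'(\theta w_i)\ge n$. So the convex hull of the points $L'(\theta w_i)$ contains the ball of radius $n$, and again $L'\notin N_{n,j}$. □

**THEOREM 3:** *Let $X$ have the RNP, let $C\subset X$ be closed and convex, and let $m\ge1$. Then*

$$\{L\in\mathcal L:\ L(C)\text{ is not closed}\} \tag{11}$$

*is σ-porous.*

PROOF: Assume first that $C$ is nonempty and bounded. Let $b\in\overline{L(C)}\setminus L(C)$. A convex set in $R^m$ has the same interior as its closure, so $b$ is a boundary point of $\overline{L(C)}$. Hence $\lambda b=\inf_CL^*\lambda$ for some $\lambda\ne0$. We may scale $\lambda$ to lie on a facet $\Phi$ of the cube $[-1,1]^m$. The datum $(L^*\lambda,L,b)$ is then defective. So it suffices to show, for fixed $j$, $n$ and $\Phi$, that

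$$N=\{L:\ (L^*\lambda,L,b)\in Z_j\text{ for some }\lambda\in\Phi,\ |b|\le n\}$$

is porous.

Let $L_0\in N$ and apply Theorem 2 to the compact set

$$Q=\{(L_0^*\lambda,L_0,b):\ \lambda\in\Phi,\ |b|\le n\}.$$

Let $O$ be the resulting neighbourhood and $\kappa$ the constant of $\pi(Z_j\cap O)$. Given $t$, choose $h$ as in (3) for $\pi Q$. Let $e$ be the signed coordinate vector with $\lambda e=1$ on $\Phi$, and put $L_t=L_0+h(\cdot)e$. Then $\|L_t-L_0\|\le t$ and

$$L_t^*\lambda=L_0^*\lambda+h\qquad\text{for all }\lambda\in\Phi.$$

Let $\|L-L_t\|<\kappa t/\sqrt m$, $\lambda\in\Phi$ and $|b|\le n$. The distance from $L^*\lambda$ to $\pi Q+h$ is less than $\kappa t$, so $L^*\lambda\notin\pi(Z_j\cap O)$. For small $t$, all such data $(L^*\lambda,L,b)$ lie in $O$. None of them lies in $Z_j$, and so $L\notin N$.

Now let $C$ be unbounded, and put $C_n=C\cap nB_X$. Outside a σ-porous set, every $L(C_n)$ is closed and the alternative of Lemma 3 holds. If $L(C)=R^m$, it is closed. If $L$ is proper on $C$, each point of $\overline{L(C)}$ lies in some $\overline{L(C_n)}=L(C_n)$. □

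A closed subspace is *proximinal* if every point of $X$ has a nearest point in it.

**COROLLARY 2:** *Let $X$ be an infinite dimensional Banach space with the RNP, under any equivalent norm.*

*i) For each $m$ and generic $(f_1,\dots,f_m)\in(X^*)^m$, every linear combination of the $f_i$ attains its norm, and $\bigcap\ker f_i$ is a proximinal subspace of codimension $m$.*

*ii) The norm attaining functionals contain an infinite dimensional linear subspace. If $X^*$ is separable, this subspace can be taken dense.*

PROOF: For generic $L=(f_1,\dots,f_m)$, the map $L$ is onto and, by Theorem 3, $L(B_X)$ is compact. So each $L^*\lambda$ attains its norm. Let $x$ be at distance $\delta>0$ from $\ker L$. Then $Lx/\delta\in\overline{L(B_X)}$, so $Lx=\delta Lu$ for some $u\in B_X$. The point $x-\delta u$ is a nearest point to $x$ in $\ker L$.

For (ii), take a generic sequence in the completely metrizable space $(X^*)^{\mathbb N}$. All its initial segments satisfy (i), and it is dense when $X^*$ is separable. Its linear span is the required subspace. □

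**Remark 2.** In a nonreflexive space the set (11) can be dense. By Acosta and Kadets (2011), such a space has an equivalent norm for which the functionals not attaining their norm are dense. If the first component of $L$ is one of these, then $L(B_X)$ is not closed.

**Remark 3.** The finite dimensional range is essential. Let $X$ be nonreflexive with separable dual; the James space is an example with the RNP. Given a nonempty open subset of $X^*$, the compact operators $L:X\to\ell_2$ for which the range of $L^*$ meets it form a dense open set of compact operators. So $L^{**}$ is injective for generic compact $L$. Since $L^{**}(B_{X^{**}})=\overline{L(B_X)}$, closedness of $L(B_X)$ would then force $X$ to be reflexive.

## 4. STABILITY AND A GENERIC FARKAS LEMMA

We now turn to the programs $(P_\varepsilon)$, with $\Omega$, $S$, $p$ and $g$ as in Section 1. The set

$$G=\{(x,y,r):\ x\in\Omega,\ y-g(x)\in S,\ r\ge p(x)\} \tag{12}$$

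is closed and convex in $X\times R^{m+1}$. We use the following case of the Kuratowski-Ulam theorem (Oxtoby (1980), Chapter 15). If $N$ is a subset of a Banach space, $W$ is a nonempty open subset of a Euclidean space and $N\times W$ is meagre, then $N$ is meagre.

**THEOREM 4:** *Let $X$ have the RNP. For generic $(c,L)\in X^*\times\mathcal L$, the function $\mu$ in (1) is lower semicontinuous on $R^m$, and the following hold for every $\varepsilon\in R^m$.*

*i) If $\mu(\varepsilon)$ is finite, then $(P_\varepsilon)$ has an optimal solution.*

*ii) If $(P_\varepsilon)$ is feasible, then*

$$\mu(\varepsilon)=\sup_{\lambda\in S^+}\ \inf_{x\in\Omega}\{p(x)+cx+\lambda(g(x)+Lx-\varepsilon)\}. \tag{13}$$

PROOF: For $M=(L,c):X\to R^{m+1}$ put $E_M=\{Mx+z:(x,z)\in G\}$. Thus $(\varepsilon,r)\in E_M$ if and only if $(P_\varepsilon)$ has a feasible point with objective value at most $r$.

The operators $(x,z)\mapsto T(Mx+z)$, with $T$ an invertible matrix, form an open set of operators from $X\times R^{m+1}$ to $R^{m+1}$. The pair $(M,T)$ parametrizes this set homeomorphically. The image of $G$ is $T(E_M)$, which is closed exactly when $E_M$ is. By Theorem 3 and the Kuratowski-Ulam theorem, $E_M$ is closed for generic $M$.

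For such $M$, the convex set $E_M$ is the epigraph of $\mu$. This gives lower semicontinuity and (i).

If $\mu(\varepsilon)=-\infty$, then (13) follows from weak duality. If $\mu(\varepsilon)$ is finite, the lower semicontinuous convex function $\mu$ is proper. The Fenchel-Moreau theorem then gives

$$\mu(\varepsilon)=\sup_{\lambda\in R^m}\ \inf_{\varepsilon'\in R^m}\{\mu(\varepsilon')+\lambda(\varepsilon'-\varepsilon)\}.$$

The inner infimum equals the one in (13) when $\lambda\in S^+$, and equals $-\infty$ otherwise. □

The constraints need not be perturbed if we restrict attention to programs which have a Lagrange multiplier. Let $\mu_c$ denote the function (1) with $L=0$. A *Lagrange multiplier* for $(P_\varepsilon)$ is then a vector $\lambda\in S^+$ with

$$\mu_c(\varepsilon)=\inf_{x\in\Omega}\{p(x)+cx+\lambda(g(x)-\varepsilon)\}. \tag{14}$$

One exists whenever $\mu_c(\varepsilon)$ is finite and Slater's condition holds.

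**THEOREM 5:** *Let $X$ have the RNP and let $L=0$. For generic $c\in X^*$, every program $(P_\varepsilon)$ which has a finite value and a Lagrange multiplier has an optimal solution.*

PROOF: We discard two meagre sets of functionals.

First, fix $\varepsilon_0$ in the relative interior of $g(\Omega)+S$. The set $H=\{c:\mu_c(\varepsilon_0)>-\infty\}$ is the union of the closed sets $\{c:\mu_c(\varepsilon_0)\ge-n\}$. Hence $H\setminus\operatorname{int}H$ is meagre, and we discard it. For $c\in H$, the convex function $\mu_c$ never takes the value $-\infty$ (Rockafellar (1970), Theorem 7.2).

Second, let $G_n$ be the intersection of $G$ with the closed ball of radius $n$, and let $\Pi(x,y,r)=y$. Apply Corollary 1 to each nonempty $G_n$, with

$$P=\{((0,\lambda,\lambda_0),\Pi,\varepsilon):\ \lambda,\varepsilon\in R^m,\ \lambda_0\in R\}.$$

The set of perturbations which produce a defective datum is invariant under translation by $\{0\}\times R^{m+1}$. So, after discarding a meagre set of $c$, no datum $((c,\lambda,1),\Pi,\varepsilon)$ is defective for any $G_n$.

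Let $c$ be a remaining functional. Suppose that $\mu_c(\varepsilon)$ is finite and that (14) holds. Then $\mu_c(\varepsilon_0)\ge\mu_c(\varepsilon)-\lambda(\varepsilon_0-\varepsilon)$, so $c\in\operatorname{int}H$. Let $(x_k)$ be a feasible minimizing sequence for $(P_\varepsilon)$. For each $h\in X^*$ there is $t>0$ with $c\pm th\in H$. Both sequences $p(x_k)+cx_k\pm th(x_k)$ are then bounded below, so $(h(x_k))$ is bounded. By the uniform boundedness principle, $(x_k)$ is bounded.

The points $(x_k,\varepsilon,p(x_k))$ therefore lie in some $G_n$. By (14) they form a minimizing sequence for the functional $(c,\lambda,1)$ on $G$, and hence on $G_n$. Since $((c,\lambda,1),\Pi,\varepsilon)$ is not defective, there is $(x,\varepsilon,r)\in G_n$ with $cx+r=\mu_c(\varepsilon)$. This $x$ solves $(P_\varepsilon)$. □

We say that *Farkas' lemma holds* for $L$ and $K$ if, for every $b\in R^m$, the system (2) is consistent exactly when

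$$L^*\lambda\in K^+\ \Longrightarrow\ \lambda b\ge0. \tag{15}$$

By the separation theorem, (15) says that $b\in\overline{L(K)}$. So Farkas' lemma holds if and only if $L(K)$ is closed, which is always the case when $m=1$.

The converse part of our last theorem adapts to cones a category argument of Bourgain and Stegall; see Bourgin (1983), Section 3.5.

**THEOREM 6:** *Let $X$ be a Banach space and let $m\ge2$. The following are equivalent:*

*i) $X$ has the RNP.*

*ii) For every closed convex cone $K\subset X$, Farkas' lemma holds for all $L\in\mathcal L$ outside a σ-porous set.*

*iii) For every closed convex cone $K\subset X$, Farkas' lemma holds for generic $L\in\mathcal L$.*

PROOF: Theorem 3 shows that (i) implies (ii), and (ii) clearly implies (iii).

Suppose that (i) fails, and fix a nonzero $e^*\in X^*$. The kernel of $e^*$ also fails the RNP. So the hyperplane $\{e^*=1\}$ contains a nonempty separable closed bounded convex set $C$ whose slices all have diameter greater than some $\delta>0$. The convex cone $K=\{tx:t\ge0,\ x\in C\}$ is closed.

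Let $U$ be the nonempty open set of those $L=(f_1,\dots,f_m)$ with $\inf_Cf_1>0$. For $L\in U$ put $q_L=f_2/f_1$ on $C$. If $L(K)$ is closed, then the set

$$\{y\in L(K):y_1=1\}=\{Lx/f_1(x):x\in C\}$$

is compact, and so $q_L$ attains its infimum on $C$.

Cover $C$ by countably many nonempty closed convex subsets $C_j$ of diameter at most $\delta/2$. Every $L\in U$ with $L(K)$ closed belongs to one of the sets

$$N_j=\{L\in U:\ \inf_{C_j}q_L=\inf_Cq_L\},$$

which are closed in $U$. We show that they have no interior points.

Suppose that $L$ is interior to $N_j$. Put $\theta=\inf_Cq_L$ and $f=f_2-\theta f_1$, so that $\inf_Cf=0$. Let $x\in C$ be at distance $s>0$ from $C_j$. Choose $h$ with $\|h\|=1$ and $h\ge h(x)+s$ on $C_j$, and put

$$h'=h-(h(x)+s)e^*.$$

Then $h'\ge0$ on $C_j$, $h'(x)=-s$, and $\|h'\|$ is bounded independently of $x$. Hence there is $\eta>0$, independent of $x$, such that $L$ stays in $N_j$ when $f_2$ is replaced by $f_2+\eta h'$. The new quotient is at least $\theta$ on $C_j$, and therefore on $C$. Evaluating it at $x$ gives $f(x)\ge\eta s$. Thus

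$$\eta\operatorname{dist}(x,C_j)\le f(x)\qquad\text{for all }x\in C.$$

The slice $\{x\in C:f(x)<\eta\delta/8\}$ then has diameter at most $3\delta/4$, a contradiction.

So Farkas' lemma holds only on a meagre subset of $U$, and (iii) fails. □

**Remark 4.** Only $f_2$ was varied in this proof. With $f_1=e^*$ held fixed, it shows that only a meagre set of functionals attain their infimum on $C$. Taking $\Omega=C$, $p=0$, $g=0$ and $S=R^m$, we see that Theorems 4 and 5 also fail in every Banach space without the RNP. We have not determined whether Theorem 6 remains true when "generic" in (iii) is weakened to "a dense set of".
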